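# A Staircase of Thresholds for Convex Detection of Rating-Dependent Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems can be attacked by users who act without an organizer. The UMA method of Pang et al. detects such attacks by a convex low-rank plus sparse program, and its guarantees assume that the attacked positions are independent of the true ratings. We let each rating be attacked independently, with a probability that depends on its true value and is bounded away from one. For $n\times n$ rating matrices with random spherical factors and growing rank $r=o(n/\log^2n)$, we find an exact recovery criterion over a wide range of the $\ell_1$ weight $\tau$. The tolerable attack rate forms a staircase. If $r^{k/2}\ll\tau n\ll r^{(k+1)/2}$ and $\sqrt{r\log n}\ll\tau n\ll\sqrt{n/\log n}$, robust PCA has the sharp threshold $q_k$, where $q_1\approx0.239$ and $q_k=e^{-(1+o(1))k}$. The two additional terms of UMA, with weights $O(\tau)$, cannot raise it. At the recommended scale $\tau=c/\sqrt n$, low rank is the hard case. For $r=n^{o(1)}$, attacks of arbitrarily small constant rate defeat the program. For $r\ge n^{\varepsilon}$, it tolerates a constant rate of attacks of bounded relative size.

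## 1 Introduction

Online shops and media sites rely on ratings, and sellers have an incentive to falsify them. Pang, Gao, Tao and Zhou [16] introduced *unorganized malicious attacks*, in which the attackers pursue separate targets. They split the observed ratings into a low-rank part, a sparse attack part and noise. Their method, UMA, adds two terms to robust PCA [4]. Their recovery theorems allow a constant fraction of attacked ratings, with $\ell_1$ weight $\tau=O(1/\sqrt n)$, provided that the attacked positions are uniformly random.

An attacker who has no organizer still knows what he thinks of an item. Indeed, the experiments in [16] promote only poorly rated items. We therefore ask how far the guarantees extend to *rating-dependent* attacks. In such an attack, the decision to falsify a rating depends only on its true value and on private randomness.

The true ratings then coordinate the attackers. If $X_0$ has rank $r$ and a polynomial $P$ of degree $k$ is applied entrywise, $P(X_0)$ has rank $O(r^k)$. When $\tau n\gg r^{k/2}$, the nuclear norm hardly resists a move in this direction. The attackers win by falsifying the ratings that carry half of the mass of $|P|$, and for Gaussian-like ratings these can be a fraction $e^{-(1+o(1))k}$ of all ratings.

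Our main result is that these polynomial directions are the only obstruction in a wide range of parameters. We assume random spherical factors, $r\to\infty$, $r=o(n/\log^2n)$ and a constant sampling rate. Attacks have bounded relative size and leave each rating honest with probability bounded below.

- For $\sqrt{r\log n}\ll\tau n\ll\sqrt{n/\log n}$, with $\tau n$ at most polynomial in $r$, a one-dimensional inequality over polynomials decides whether UMA succeeds, apart from equality cases (Theorem 1).
- In this range the worst-case threshold of robust PCA is an explicit staircase, whose transitions we also determine. The additional terms of UMA, with weights $O(\tau)$, do not improve it (Theorem 2).
- At the parameter scale of [16], a constant attack rate is tolerated for $r\ge n^\varepsilon$, and no constant rate is tolerated for $r=n^{o(1)}$. If $\tau\sqrt n$ is a small constant, the quadratic term is absent and $n^{1/(k+1)}\le r\ll n^{1/k}$, the threshold is exactly $q_k$ (Theorem 3).

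Section 2 discusses related work, and Section 3 gives the model. Section 4 constructs the attacks, Section 5 states the results, and Section 6 concludes. The proofs are in the supplementary material.

## 2 Related Work

Guarantees for robust PCA are mainly of two kinds. For random supports independent of the low-rank matrix, a constant fraction of errors can be corrected [4, 8, 14], and with full observation the single choice $\tau=1/\sqrt n$ serves all admissible ranks [4]. For arbitrary supports, the guarantees allow a fraction of order at most $1/r$ in each row and column [5, 6, 11]. Rating-dependent attacks at a constant rate and growing rank fall under neither kind in general. Selection by value has been studied for missing entries, under the name ReLU sampling [15].

The constant $0.239$ is the threshold of $\ell_1$ decoding with a known Gaussian design, due to Dwork, McSherry and Talwar [7]; see also Karmalkar and Price [12]. It reappears as our first step, and Theorem 2(c) uses the attack of [12]. Sets that carry half of the $L^1$ mass of a function from a given subspace are classical in $L^1$ approximation [3].

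Staircases indexed by polynomial degree are known in kernel regression. Our use of spherical harmonics follows Ghorbani, Mei, Misiakiewicz and Montanari [9]. The rank bound for entrywise polynomials is standard [1]. So are approximate dual certificates [4, 10] and the symmetrization and contraction argument [13]. We are not aware of an earlier sharp threshold for robust PCA under rating-dependent corruption.

## 3 The Formulation

### 3.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The operator $\mathcal P_\Omega$ keeps the entries in $\Omega$, and scalar functions act entrywise.

Let $\gamma=N(0,1)$. Let $\Pi_k$ be the real polynomials of degree at most $k$, and let $a_k(P)$ be the coefficient of $x^k$ in $P$. The notation $f\ll g$ means $f=o(g)$, and "whp" means with probability tending to one. Constants never depend on $n$ or $\delta$.

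### 3.2 Problem Formulation

Let $u_1,\dots,u_n,v_1,\dots,v_n$ be independent and uniform on the unit sphere of $\mathbb R^r$, and let them form the rows of $U$ and $V$. The true ratings are
$$X_0=\sqrt r\,UV^\top,\qquad r\to\infty,\qquad r\ll n/\log^2n .$$
Each entry has a law $\nu_r$ that tends to $\gamma$. By Lemma 5 below, $X_0$ satisfies the incoherence conditions of [16] with $\mu=O(\log n)$.

**Definition 1.** An *attack rule* is a conditional law of a number $y$ given a true rating $x$. It does not depend on $n$, and for some constants $L$ and $w_0>0$ it satisfies
$$|y|\le L(1+|x|),\qquad w(x):=\Pr(y=0\mid x)\ge w_0 .$$
Its *rate* is $q=\Pr(y\ne0)$ for $x\sim\gamma$.

Given $X_0$, the entries of the attack matrix $Y_0$ are drawn independently by this rule. Whp every item then has $(q+o(1))n$ attackers. Each position is put in $\Omega$ independently with a constant probability $p\in(0,1]$, and we observe
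$$M=\mathcal P_\Omega(X_0+Y_0+Z_0).$$
Write $Y_\Omega=\mathcal P_\Omega Y_0$. Let $\Gamma\subset\Omega$ be the observed positions at which $Y_0$ vanishes.

For $\tau>0$ and $\alpha,\kappa,\delta\ge0$, UMA solves
$$
\begin{aligned}
\min_{X,Y,Z}\quad&\|X\|_*+\tau\|Y\|_1-\alpha\langle M,Y\rangle+\tfrac\kappa2\|Y\|_F^2\\
\text{s.t.}\quad&\mathcal P_\Omega(X+Y+Z)=M,\qquad\|\mathcal P_\Omega Z\|_F\le\delta .
\end{aligned}\tag{1}
$$
The case $\alpha=\kappa=0$ is robust PCA. The experiments of [16] use $\tau=\kappa=10/\sqrt n$ and $\alpha=10/n$. We allow any noise with $\|Z_0\|_F=O(n)$ and $\alpha\|Z_0\|_\infty\ll\tau$.

**Definition 2.** Each of the following means that the stated property holds whp for all minimizers $(\hat X,\hat Y,\hat Z)$ of (1), with some constants $C,c_0>0$.

- UMA *succeeds* if $\|\hat X-X_0\|_1+\|\hat Y-Y_\Omega\|_1\le Cn\delta$ for every $\delta\ge\|\mathcal P_\Omega Z_0\|_F$.
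- UMA *fails* if $\|\hat Y-Y_\Omega\|_F\ge c_0n$ for every $\delta\ge0$.
- UMA *mislabels* if $\operatorname{sgn}\hat Y$ and $\operatorname{sgn}Y_\Omega$ differ in at least $c_0n^2$ positions for every $\delta\ge0$.

Success gives exact recovery when $Z_0=0$ and $\delta=0$. Failure means a constant mean squared error per rating.

## 4 The Proposed Attacks

For $k\ge1$ and $t\in(0,\infty]$, define
$$
q_k(t)=\inf\Big\{\gamma(A):\ \int_A|P|\,d\gamma-\int_{A^c}|P|\,d\gamma\ge\frac{|a_k(P)|}{t}\ \text{ for some }P\in\Pi_k\setminus\{0\}\Big\}.
$$
Put $q_k=q_k(\infty)$. This is the least Gaussian measure of a set that carries half of the $L^1$ mass of a polynomial of degree at most $k$. For $k\ge2$ we have $q_k\le q_k(t)\le q_{k-1}$.

**Polynomial attack.** Let $q_k(t)<q<1$. By enlarging a set from the definition, we obtain $P$ and $A$ with $\gamma(A)=q$ for which the inequality is strict. Replacing $P$ by $-P$ if necessary, assume $\int xP\,d\gamma\le0$.

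Fix a size $\ell>0$. Attack a rating $x$ with probability $(1-\varepsilon)1_A(x)+\varepsilon q$, and in that case put $y=\ell\operatorname{sgn}P(x)$. This rule has rate $q$. For small $\varepsilon>0$ it satisfies
$$\mathbb E[1_{y\ne0}|P(x)|]-\mathbb E[1_{y=0}|P(x)|]>|a_k(P)|/t,\qquad x\sim\gamma.\tag{2}$$

**Push attack.** Fix $\theta,R>0$ and $\pi_0\in(1/2,1)$. Each rating $x\le-\theta$ is replaced by $R$ with probability $\pi_0$. As in [16], the falsification is bounded away from zero and has the sign of the reported rating. The rate tends to zero as $\theta$ grows.

## 5 Theoretical Analysis

We begin with two known bounds for random matrices.

**Lemma 1** (Tropp [18, Theorem 7.2.1]). *Let $z_1,\dots,z_n$ be independent vectors in a separable Hilbert space with $\|z_i\|^2\le R$. For every $\varepsilon>0$, with probability at least $1-1/n$,*
$$\Big\|\sum z_i\otimes z_i\Big\|\le(1+\varepsilon)\Big\|\sum\mathbb E\,z_i\otimes z_i\Big\|+C_\varepsilon R\log n .$$

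This is the intrinsic-dimension Chernoff bound. As a majorant, take the mean plus $C_\varepsilon R\log n$ times a rank-one projection, which has intrinsic dimension at most $n+1$. Finite-dimensional approximation gives the Hilbert space form.

**Lemma 2** (Tikhomirov [17, Theorem 1], with fourth moments). *Let $z_1,\dots,z_N\in\mathbb R^m$ be i.i.d., centered and isotropic, with $N\ge2m$. Suppose $\|\langle z_1,b\rangle\|_{L^4}\le K$ for all unit vectors $b$. With probability at least $1-1/m$, the matrix with rows $z_i$ has norm at most $C(\max_i\|z_i\|+K\sqrt N)$, where $C$ is absolute.*

Fix $k\ge1$ and suppose that
$$\frac\alpha\tau\to\bar\alpha<\infty,\qquad\frac\kappa\tau\to\bar\kappa<\infty,\qquad\frac{p\tau n}{r^{k/2}}\to t\in(0,\infty].\tag{3}$$
For recovery we also use the condition
$$\sqrt{r\log n}\ll\tau n\ll\min\big\{r^{(k+1)/2},\sqrt{n/\log n}\big\},\tag{4}$$
which forces $t=\infty$ when $k=1$. For $x\sim\gamma$ and $y$ drawn by the rule, put
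$$B=\operatorname{sgn}y+\bar\kappa y-\bar\alpha(x+y),\qquad
\Delta(P)=\mathbb E[w(x)|P(x)|]-\mathbb E[BP(x)]+\frac{|a_k(P)|}{t}.$$

**Theorem 1.** *Fix an attack rule and assume (3).*

(a) *If $\Delta(P)<0$ for some $P\in\Pi_k$, then UMA fails.*

(b) *If (4) holds and $\Delta(P)>0$ for all nonzero $P\in\Pi_k$, then UMA succeeds.*

Taking the worst rule of each rate gives the staircase.

**Theorem 2.**

(a) *Assume (3), (4) and $\bar\alpha=\bar\kappa=0$. UMA succeeds against every rule of rate less than $q_k(t)$.*

(b) *Assume (3), with any $\bar\alpha,\bar\kappa$. For every $q\in(q_k(t),1)$, UMA fails against some rule of rate $q$.*

(c) *Let $Z_0=0$ and $\delta=0$. For every $q\in(q_1,1)$ there is a rule of rate $q$ such that whp no choice of $\tau,\alpha,\kappa$ makes $(X_0,Y_\Omega,0)$ a minimizer.*

When $r\gg\log n$, condition (4) can be met with $k=1$. The best threshold over all tunings is then exactly $q_1$. We next consider the tuning of [16].

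**Theorem 3.** *Let $\tau=c/\sqrt n$, $\kappa=\bar\kappa\tau$ and $\alpha=O(1/n)$, with constants $c>0$ and $\bar\kappa\ge0$. Fix $k\ge1$.*

(a) *If $r^k\ll n$, then for every $q\in(q_k,1)$ UMA fails and mislabels against some rule of rate $q$.*

(b) *If $r=n^{o(1)}$, UMA fails and mislabels against every push attack.*

(c) *If $r^{k+1}\ge n$, there is $q_s=q_s(k,c,\bar\kappa,L)>0$ such that UMA succeeds against every rule with constant $L$ and rate at most $q_s$.*

(d) *There is $c_k>0$, depending only on $k$, such that if $r^{k+1}\ge n$, $\kappa=0$ and $c\le c_k$, then UMA succeeds against every rule of rate less than $q_k$.*

**Proposition 4.** *We have $q_1=\gamma\{|x|>\sqrt{2\ln2}\}\approx0.239$, and $q_k=e^{-(1+o(1))k}$ as $k\to\infty$.*

For example, take $r=\lceil n^a\rceil$ with $0<a<1$, $\kappa=0$ and a small enough $c$. The threshold is $q_{\lceil1/a\rceil-1}$. It equals $q_1$ for $a\ge1/2$, and it decays like $e^{-(1+o(1))/a}$ as $a\to0$. The choice $P=x^2$ shows that already $q_2<1/8$.

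The failure at low rank does not need random factors. It also occurs for the bounded ratings considered in [16].

**Proposition 5.** *Fix $\rho>0$ and $-R\le\theta_1<\theta_2<R$. Let $X_0$ be any matrix of rank $n^{o(1)}$ with entries in $[-R,R]$, at least $\rho n^2$ of which are at most $\theta_1$. Replace every entry that is at most $\theta_2$ by $R$, and observe all entries without noise. With the parameters of Theorem 3, UMA mislabels.*

## 6 Conclusion

The uniform-position assumption of [16] cannot be weakened to independent, rating-dependent decisions while keeping a tolerable rate that is independent of the rank. In the spherical model, their parameter scale tolerates a constant rate at polynomial rank and none at subpolynomial rank. For $r\gg\log n$, a smaller $\tau$ restores the rate $q_1$, and no tuning does better.

Our lower bounds concern program (1), not all detectors. With noise, our recovery bound is in the entrywise $\ell_1$ norm. We have not determined the exact threshold at $\tau=c/\sqrt n$ for large $c$, and our recovery results do not cover rules with $\inf w=0$.

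---

# Supplementary Material (Appendix)

The densities of $\nu_r$ converge pointwise to that of $\gamma$, and for large $r$ they are bounded by $Ce^{-x^2/4}$. Hence the expectations of measurable functions of polynomial growth converge to their Gaussian values.

Entries in different rows and different columns are independent. By Chebyshev's inequality, an average over all positions of a fixed function of $(x,y,1_\Omega)$ of polynomial growth therefore converges in probability to its Gaussian expectation. We call this the law of large numbers.

## A Lower Bounds

Every minimizer has $\hat Y=0$ outside $\Omega$. Let $\mathcal E$ be the set of attacked observed positions at which $\operatorname{sgn}\hat Y\ne\operatorname{sgn}Y_0$.

**Lemma 3.** *For every minimizer and every matrix $H$,*
$$\tau\big(\langle\operatorname{sgn}Y_\Omega,H\rangle-\|\mathcal P_\Gamma H\|_1\big)-\alpha\langle M,H\rangle+\kappa\langle\hat Y,H\rangle\le\|H\|_*+2\tau\|\mathcal P_{\mathcal E}H\|_1.\tag{5}$$

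*Proof.* The point $(\hat X+sH,\hat Y-s\mathcal P_\Omega H,\hat Z)$ is feasible. The right derivative of the objective at $s=0$ is nonnegative, so
$$0\le\|H\|_*+\tau\sum_{\Omega}\big(1_{\hat Y_{ij}=0}|H_{ij}|-\operatorname{sgn}(\hat Y_{ij})H_{ij}\big)+\alpha\langle M,H\rangle-\kappa\langle\hat Y,H\rangle .$$
On $\Gamma$ the summand is at most $|H_{ij}|$. On $\Omega\setminus\Gamma$ it is at most $-\operatorname{sgn}(Y_{0,ij})H_{ij}+2\cdot1_{\mathcal E}|H_{ij}|$. $\square$

**Proof of Theorem 1(a).** Put $H=P(X_0)$. Each column of $H$ is a polynomial of degree at most $k$ evaluated at the $u_i$. Hence
$$\operatorname{rank}H\le\binom{r+k}{k}=(1+o(1))\frac{r^k}{k!}.$$

Write $P$ as $a_k(P)\mathrm{He}_k$ plus a polynomial of lower degree. Here $\mathrm{He}_k$ is the monic Hermite polynomial, so $\int\mathrm{He}_k^2\,d\gamma=k!$. Apply $\|\cdot\|_*\le\sqrt{\operatorname{rank}}\,\|\cdot\|_F$ to the two parts. Whp,
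$$\|H\|_*\le(|a_k(P)|+o(1))\,nr^{k/2},\qquad\|H\|_F=O(n).\tag{6}$$

In (5), write $\hat Y=Y_\Omega+(\hat Y-Y_\Omega)$ and divide by $p\tau n^2$. The noise contributes $o(1)$. The law of large numbers and the Cauchy–Schwarz inequality give
$$-\Delta(P)-o(1)\le\frac Cn\big(|\mathcal E|^{1/2}+\|\hat Y-Y_\Omega\|_F\big).$$
For every $\varepsilon>0$,
$$|\mathcal E|\le\#\{(i,j):0<|Y_{0,ij}|<\varepsilon\}+\varepsilon^{-2}\|\hat Y-Y_\Omega\|_F^2 .$$
For small $\varepsilon$, the first term is whp an arbitrarily small multiple of $n^2$. Since $\Delta(P)<0$, we get $\|\hat Y-Y_\Omega\|_F\ge c_0n$. None of the events used depends on $\delta$ or on the minimizer. $\square$

**Lemma 4.** *Suppose $\alpha\ll\tau$, $\kappa=O(\tau)$ and $\|M\|_F=O(n)$. Suppose that $H$ satisfies $Y_{0,ij}H_{ij}\ge0$ for all $i,j$, and that for a constant $c_1>0$,*
$$\sum H_{ij}^4=O(n^2),\qquad\|H\|_*\ll\tau n^2,\qquad\|\mathcal P_{\Omega\setminus\Gamma}H\|_1-\|\mathcal P_\Gamma H\|_1\ge c_1n^2 .$$
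*Then UMA mislabels.*

*Proof.* Comparison with the feasible point $(0,M,0)$ gives
$$\tfrac\kappa2\|\hat Y\|_F^2-\alpha\|M\|_F\|\hat Y\|_F\le\tau n\|M\|_F+\tfrac\kappa2\|M\|_F^2 .$$
Multiplying by $\kappa$ shows that $\kappa\|\hat Y\|_F=O(\tau n)$.

Let $m$ be the number of positions with a wrong sign. At all other positions $\hat Y_{ij}H_{ij}\ge0$. Hölder's inequality gives
$$-\kappa\langle\hat Y,H\rangle\le C\tau n^{3/2}m^{1/4},\qquad\|\mathcal P_{\mathcal E}H\|_1\le Cn\,m^{1/2}.$$
Now (5) yields $c_1-o(1)\le C(m/n^2)^{1/4}$. $\square$

## B Recovery Guarantee

Let $P_U,P_V$ be the orthogonal projections onto the column spaces of $U,V$. Define
$$\mathcal P_TH=P_UH+HP_V-P_UHP_V,\qquad H_\perp=H-\mathcal P_TH.$$
Let $W$ be obtained from $X_0$ by replacing its nonzero singular values by one. The subgradient inequality for the nuclear norm is
$$\|X_0+H\|_*\ge\|X_0\|_*+\langle W,H\rangle+\|H_\perp\|_* .\tag{7}$$

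### B.1 The factors and the honest ratings

Put $G_U=\frac rnU^\top U$ and $G_V=\frac rnV^\top V$. Whp both are within $o(1)$ of the identity in operator norm [19, Theorem 5.39]. Deleting a row changes them by $r/n$. In particular,
$$\|P_Ue_i\|^2,\quad\|P_Ve_j\|^2,\quad\|\mathcal P_T(e_ie_j^\top)\|_F^2\ \le\ Cr/n.\tag{8}$$

We use Lévy's inequality in the following form. An odd $K$-Lipschitz function of a uniform unit vector in $\mathbb R^r$ has absolute value at most $CK\sqrt{(\log n)/r}$, with probability at least $1-n^{-5}$.

**Lemma 5.** *Whp $\|W\|_\infty\le C\sqrt{r\log n}/n$.*

*Proof.* For every polynomial $g$ we have $V^\top g(VU^\top UV^\top)=g(V^\top VU^\top U)V^\top$. Interpolating $z^{-1/2}$ at the nonzero eigenvalues gives
$$W=\frac rn\,U(G_VG_U)^{-1/2}V^\top .$$

Fix all vectors except $u_i$, such that $G_V$ and $G_U-\frac rnu_iu_i^\top$ are within $1/10$ of the identity. The inverse square root is then given by its power series at the identity. It is a bounded, even and $O(1)$-Lipschitz function of $u_i$. Thus $W_{ij}$ is odd and $O(r/n)$-Lipschitz in $u_i$. Apply Lévy's inequality and a union bound. $\square$

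**Lemma 6.** *Put $p_0=pw_0$. Whp, for all $H$,*
$$\|\mathcal P_\Gamma H\|_1\ge\frac{p_0}2\|H\|_1-C\sqrt n\,\|H_\perp\|_* .$$

*Proof.* Fix $U,V$ satisfying (8). Thin $\Gamma$ to a set $\Gamma_0$ that contains each position independently with probability $p_0$. Put $a=\sqrt{r\log n/n}=o(1)$, and define
$$\mathcal K=\{H:a\|H\|_1+\sqrt n\|H_\perp\|_*\le1\},\qquad S=\sup_{H\in\mathcal K}\big(p_0\|H\|_1-\|\mathcal P_{\Gamma_0}H\|_1\big).$$

Let $\Xi$ be a matrix of independent signs. Symmetrization and contraction [13, Chapter 4] give
$$\mathbb ES\le4\,\mathbb E\sup_{\mathcal K}\langle\Xi,H\rangle\le4\,\mathbb E\Big(\frac{\|\mathcal P_T\Xi\|_\infty}{a}+\frac{\|\Xi\|}{\sqrt n}\Big)\le C .$$
The last step uses Hoeffding's inequality with (8), and $\mathbb E\|\Xi\|\le C\sqrt n$.

By (8), every $H\in\mathcal K$ satisfies
$$\|H\|_F\le C\sqrt{r/n}\,\|H\|_1+\|H_\perp\|_*\le C/\sqrt{\log n}.$$
The Efron–Stein inequality gives $\operatorname{Var}S\le\sup_{\mathcal K}\|H\|_F^2=o(1)$. Thus $S\le C+1$ whp, and the claim follows by homogeneity. $\square$

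### B.2 An entrywise certificate

In the rest of Appendix B, expectations use $x\sim\nu_r$. We assume $\alpha,\kappa=O(\tau)$ and write
$$B_n=\operatorname{sgn}y+\frac\kappa\tau y-\frac\alpha\tau(x+y).$$
Let $f=f_n$ be a deterministic measurable function with $|f|\le1$, to be chosen in Appendix C. Define
$$F_{ij}=1_{(i,j)\in\Omega}\big(B_n-1_{y=0}f(x)\big)\quad\text{at }(x,y)=(X_{0,ij},Y_{0,ij}),$$
and put $\varphi(x)=\mathbb E[F_{ij}\mid X_{0,ij}=x]$.

We have $|F_{ij}|\le C(1+|X_{0,ij}|)$, so the entries are uniformly sub-Gaussian. The rows of $F$ are i.i.d. given $V$. By rotation invariance, the entries within one row are i.i.d. unconditionally. Hence whp $\|F\|_\infty\le C\sqrt{\log n}$, and all rows have squared norm $n(\mathbb EF_{11}^2+o(1))$.

We recall standard facts about spherical harmonics; see [9]. Let $d_l$ be the dimension of the harmonics of degree $l$. It is nondecreasing in $l$, and $d_l\sim r^l/l!$ for fixed $l$. Let $S_l(v)\in\mathbb R^{d_l}$ list an orthonormal basis of them, and let $g_l$ be the orthonormal polynomials of $\nu_r$. Then
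$$g_l(\sqrt r\langle u,v\rangle)=d_l^{-1/2}\langle S_l(u),S_l(v)\rangle=\sqrt{d_l}\,Q_l(\langle u,v\rangle).\tag{9}$$
Here $Q_l$ is the Gegenbauer polynomial with $Q_l(1)=1$. Laplace's formula states that
$$Q_l(z)=\mathbb E\big(z+\mathrm i\sqrt{1-z^2}\,\omega\big)^l,\tag{10}$$
where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{r-1}$. Finally, every harmonic $h$ of degree $l$ satisfies $\|h\|_{L^4}\le3^{l/2}\|h\|_{L^2}$ [2].

Expand $\varphi=\sum_l\varphi_lg_l$.

**Lemma 7.** *Suppose that $\tau n\gg\sqrt{r\log n}$, $\tau=O(n^{-1/2})$ and $\varphi_0=\varphi_1=0$. Suppose that, for a constant $\eta>0$, we have $|f|\le1-\eta$ and whp $\tau\|F\|\le1-\eta$. Then UMA succeeds.*

*Proof.* We first show that $\|\mathcal P_TF\|_\infty=o(1)$ whp. Let $b\in\mathbb R^n$ be random, and suppose that $(u_m,b_m)_{m\ne i}$ is independent of $u_i$. Put $A_i=U^\top U-u_iu_i^\top$. Then
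$$(U^\top U)^{-1}u_i=\frac{A_i^{-1}u_i}{1+u_i^\top A_i^{-1}u_i}.$$
Apply Lévy's inequality to $\langle u_i,A_i^{-1}\sum_{m\ne i}b_mu_m\rangle$. When $G_U$ is close to the identity, and outside an event of probability $n^{-5}$, we obtain
$$|(P_Ub)_i|\le\frac{Cr}n|b_i|+\frac{C\sqrt{r\log n}}n\Big\|\sum_{m\ne i}b_mu_m\Big\|.\tag{11}$$

Take $b=Fe_j$. Given $v_j$, the vectors $F_{mj}u_m$ are independent and have sub-Gaussian lengths. Their mean is $\varphi_1v_j/\sqrt r=0$. Symmetrization and the Khintchine–Kahane inequality, at a moment of order $\log n$, bound their sum by $C\sqrt{n\log n}$ with probability $1-n^{-5}$. Therefore
$$\|P_UF\|_\infty\le C\sqrt{r/n}\,\log n=o(1).$$
By symmetry the same holds for $FP_V$.

Next take $b=FP_Ve_j$. The vector sum in (11) has norm at most $\|U\|\|F\|\|P_Ve_j\|\le C/\tau$. Hence
$$\|P_UFP_V\|_\infty\le o(1)+\frac{C\sqrt{r\log n}}{\tau n}=o(1).$$

Now take a minimizer and put $H=\hat X-X_0$. Feasibility gives $\hat Y=Y_\Omega-\mathcal P_\Omega H+N$, where $N=\mathcal P_\Omega(Z_0-\hat Z)$ and $\|N\|_F\le2\delta$. For $0<\eta'\le\eta$, the matrix
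$$\tau\big(F-\eta'\mathcal P_\Gamma\operatorname{sgn}H\big)-\alpha\mathcal P_\Omega Z_0$$
is a subgradient at $Y_\Omega$ of the part of the objective that depends on $Y$. Its Frobenius norm is $O(\tau n)$.

Since $(X_0,Y_\Omega,Z_0)$ is feasible, this subgradient and (7) give
$$
\begin{aligned}
0\ge{}&(1-\tau\|F\|)\|H_\perp\|_*+\tau\eta'\|\mathcal P_\Gamma H\|_1-C\tau n\delta\\
&-\big(\|W\|_\infty+\tau\|\mathcal P_TF\|_\infty+\alpha\|Z_0\|_\infty\big)\|H\|_1 .
\end{aligned}
$$
The last bracket is $o(\tau)$, by Lemma 5, the first part of the proof and the noise assumption. Insert Lemma 6, and choose the constant $\eta'$ so small that $C\eta'\tau\sqrt n\le\eta$. We obtain
$$(\eta'p_0/2-o(1))\|H\|_1\le Cn\delta.$$
Finally, $\|\hat Y-Y_\Omega\|_1\le\|H\|_1+2n\delta$. $\square$

### B.3 The norm of the certificate

The first bound has the sharp leading constant, which is needed for finite $t$.

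**Lemma 8.** *Let $\vartheta=\sup_l|\varphi_l|/\sqrt{d_l}$. For every $\varepsilon>0$, whp*
$$\|F\|\le(1+\varepsilon)n\vartheta+C_\varepsilon\sqrt{n\log n}.$$

*Proof.* Put $z_j=(\varphi_ld_l^{-1/2}S_l(v_j))_{l\ge0}$. Then $\|z_j\|^2=\mathbb E\varphi^2\le C$ and $\|\mathbb E\,z_j\otimes z_j\|=\vartheta^2$. By Lemma 1, the Gram matrix $K$ of these vectors whp satisfies
$$\|K\|\le(1+\varepsilon)n\vartheta^2+C_\varepsilon\log n.$$

By (9), the second-moment matrix of a row of $F$, given $V$, is $K+(\mathbb EF_{11}^2-\mathbb E\varphi^2)I$. Replace each row of squared norm above $Cn$ by zero. Whp this changes nothing, and it can only decrease the second-moment matrix. Lemma 1, applied to the rows given $V$, yields
$$\|F\|^2\le(1+\varepsilon)n(\|K\|+C)+C_\varepsilon n\log n.\qquad\square$$

The second bound has no logarithm, which is needed at $\tau=c/\sqrt n$.

**Lemma 9.** *Suppose $r^{k+1}\ge n$ and $\varphi_0=\dots=\varphi_k=0$. Put $s=\|F_{11}\|_{L^4}$. Then whp $\|F\|\le(C_ks+o(1))\sqrt n$, where $C_k$ depends only on $k$.*

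*Proof.* We claim that whp over $V$, for all unit $b\in\mathbb R^n$,
$$\Big\|\sum_jb_jF_{1j}\Big\|_{L^4}\le C_ks+o(1),\tag{12}$$
where the norm is conditional on $V$.

Put $D=12(k+1)$, $x_j=X_{0,1j}$ and $\psi=\sum_{l>D}\varphi_lg_l$. Decompose
$$F_{1j}=\xi_j+\sum_{l=k+1}^D\varphi_lg_l(x_j)+\psi(x_j),\qquad\xi_j=F_{1j}-\varphi(x_j).$$
We have $|\varphi_l|\le s$, and therefore $\|\psi\|_{L^4}\le s+\sum_{l\le D}3^{l/2}s\le C_ks$.

*Private randomness.* Given $u_1$ and $V$, the $\xi_j$ are independent and centered. Hence
$$\mathbb E\Big(\sum b_j\xi_j\Big)^4\le3\sum_{j,j'}b_j^2b_{j'}^2\,\mathbb E\,\xi_j^2\xi_{j'}^2\le3(2s)^4.$$

*Low degrees.* Fix $k<l\le D$. The sum $\sum_jb_jg_l(x_j)$ is a harmonic of degree $l$ in $u_1$. By (9), its $L^2$ norm is $d_l^{-1/2}\|\sum_jb_jS_l(v_j)\|$.

The vectors $S_l(v_j)$ are centered and isotropic. They have length $\sqrt{d_l}$, and their unit marginals have $L^4$ norm at most $3^{l/2}$. Add independent copies until there are $\max(n,2d_l)$ of them, and apply Lemma 2. Since $n\le C_kd_l$, whp the $L^2$ norm above is at most $C_k$ for all unit $b$. The same then holds for the $L^4$ norm.

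*High degrees.* Expand $\mathbb E(\sum_jb_j\psi(x_j))^4$. The terms in which no index appears exactly once contribute at most $3\|\psi\|_{L^4}^4$.

Consider a term in which $j$ appears exactly once, and let $J$ be the span of the at most three other vectors $v_{j'}$. Whp $|\langle v_j,v_{j'}\rangle|\le r^{-1/4}$ for all $j\ne j'$. On this event, the projection of $v_j$ onto $J$ has squared length $\beta\le Cr^{-1/2}$.

Let $O$ be a Haar-distributed orthogonal map that fixes $J$ pointwise. The product of the other three factors is invariant under $O$. It has bounded $L^2$ norm, because $|\psi(x)|\le C(1+|x|)^D$. Average the remaining factor over $O$, and use the Cauchy–Schwarz inequality and (9). The expectation of the product of the four factors is then at most
$$C\Big(\sum_{l>D}\varphi_l^2\,\mathbb E_O\,Q_l(\langle v_j,Ov_j\rangle)\Big)^{1/2}$$
in absolute value.

Here $\langle v_j,Ov_j\rangle=\beta+(1-\beta)\omega'$, where $\omega'$ is a coordinate of a uniform unit vector in $J^\perp$. The base of the power in (10) has modulus at most $\min(1,|z|+|\omega|)$. Thus, uniformly in $l>D$,
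$$\mathbb E_O|Q_l(\langle v_j,Ov_j\rangle)|\le\mathbb E(\beta+|\omega'|+|\omega|)^D\le Cr^{-D/2}.$$
Each such expectation is therefore $O(r^{-D/4})=O(n^{-3})$. Their coefficients sum in absolute value to at most $(\sum|b_j|)^4\le n^2$. This proves (12).

*Conclusion.* Fix such a $V$, and let $K_0>0$ be the right side of (12). Extend $F$ to $2n$ conditionally i.i.d. rows. Whp they all have norm at most $(s+o(1))\sqrt n$.

Multiply each row by an independent sign and divide it by $K_0$. Its covariance $\Sigma$ then satisfies $\Sigma\preceq I$. Add to each row an independent $N(0,I-\Sigma)$ vector. The new rows are centered and isotropic, and their unit marginals have $L^4$ norm at most $3$. The added Gaussian matrix whp has norm $O(\sqrt n)$. Lemma 2 and the triangle inequality give $\|F\|\le C(s+K_0+o(1))\sqrt n$. $\square$

## C Proofs of the Threshold Results

**Proof of Theorem 1(b).** The unit sphere of $\Pi_k$ is compact, and the relevant expectations converge uniformly on it. So there is $\eta>0$ such that, for large $n$ and $x\sim\nu_r$,
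$$\mathbb E[B_nP]\le(1-2\eta)\big(\mathbb E[w|P|]+|a_k(P)|/t\big)\qquad\text{for all }P\in\Pi_k.\tag{13}$$

Embed $\Pi_k$ in $L^1(w\,d\nu_r)\oplus\mathbb R$ by $P\mapsto(P,a_k(P))$. The Hahn–Banach theorem gives a function $f$ and a number $\lambda$ such that $|f|\le1-2\eta$, $|\lambda|\le(1-2\eta)/t$ and
$$\mathbb E[B_nP]=\mathbb E[wfP]+\lambda a_k(P).$$
Use this $f$ in the certificate. Then
$$\mathbb E[\varphi P]=p\lambda\,a_k(P)\qquad\text{for all }P\in\Pi_k.\tag{14}$$

Thus $\varphi_l=0$ for $l<k$, and $\varphi_k=0$ when $t=\infty$. In all cases $\varphi_0=\varphi_1=0$.

If $t<\infty$, we use $a_k(g_k)\to1/\sqrt{k!}$ and $d_k\sim r^k/k!$ to obtain
$$\frac{\tau n|\varphi_k|}{\sqrt{d_k}}=(1+o(1))\frac{p\tau n}{r^{k/2}}|\lambda|\le1-2\eta+o(1).$$
For $l>k$, condition (4) gives $\tau n|\varphi_l|/\sqrt{d_l}\le C\tau n\,r^{-(k+1)/2}=o(1)$. It also gives $\tau\sqrt{n\log n}\to0$. By Lemma 8 with small $\varepsilon$, whp $\tau\|F\|\le1-\eta$. Lemma 7 completes the proof. $\square$

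**Proof of Theorem 2.** (a) Let the rate be $q<q_k(t)$, and let $P\ne0$. Choose a set $A$ of measure $q$ on which $|P|$ is largest. Since $0\le1-w\le1$ and $\int(1-w)\,d\gamma=q$, we have $\int(1-w)|P|\,d\gamma\le\int_A|P|\,d\gamma$. Here $B=\operatorname{sgn}y$, so
$$\Delta(P)\ge\int|P|\,d\gamma-2\int_A|P|\,d\gamma+\frac{|a_k(P)|}t>0.$$
Apply Theorem 1(b).

(b) For the polynomial attack,
$$\Delta(P)=\mathbb E[1_{y=0}|P|]-\big(1+(\bar\kappa-\bar\alpha)\ell\big)\mathbb E[1_{y\ne0}|P|]+\bar\alpha\,\mathbb E[xP]+\frac{|a_k(P)|}t .$$
By (2), this is negative for small $\ell$. If $\bar\alpha\le\bar\kappa$, it is negative for every $\ell$. Apply Theorem 1(a).

(c) Let $A=\{|x|>\theta\}$ have measure $q$. By Proposition 4, it carries more than half of $\int|x|\,d\gamma$. Attack with probability $(1-\varepsilon)1_A+\varepsilon q$, and put $y=-x$.

Along the feasible path $((1-s)X_0,\,Y_\Omega+s\mathcal P_\Omega X_0,\,0)$, the right derivative of the objective at zero is
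$$-\|X_0\|_*+\tau\big(\|\mathcal P_\Gamma X_0\|_1-\|\mathcal P_{\Omega\setminus\Gamma}X_0\|_1\big)-\alpha\|\mathcal P_\Gamma X_0\|_F^2-\kappa\|Y_\Omega\|_F^2 .$$
For small $\varepsilon$, the bracket is whp negative. The derivative is then negative for all parameters at once. $\square$

**Proof of Theorem 3.** (a) Condition (3) holds with $t=\infty$ and $\bar\alpha=0$, so UMA fails against the polynomial attack. By (2), (6) and the law of large numbers, $H=P(X_0)$ whp satisfies the hypotheses of Lemma 4. Hence UMA also mislabels.

(b) Appendix D constructs nonnegative polynomials with an arbitrarily large share of their Gaussian mass in $(-\infty,-\theta]$. Fix one, of degree $k'$, such that
$$2\pi_0\int_{x\le-\theta}P\,d\gamma>\int P\,d\gamma .$$
Since $r=n^{o(1)}$, condition (3) holds for $k'$ with $t=\infty$. The push attack has $y\ge0$, so $\Delta(P)<0$. Theorem 1(a) and Lemma 4 apply as in (a).

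(c) Let the rate be $q$. Since $B=(\operatorname{sgn}y+\bar\kappa y)1_{y\ne0}$, the Cauchy–Schwarz inequality gives $\|B\|_{L^4}\le C(\bar\kappa,L)\,q^{1/8}$.

All norms on $\Pi_k$ are equivalent. So for small $q$ and large $n$, every $P\in\Pi_k$ satisfies
$$\mathbb E[w|P|]\ge\|P\|_{L^1}-(\sqrt q+o(1))\|P\|_{L^2}\ge\|P\|_{L^2}/C_k'.$$
Consequently $|\mathbb E[B_nP]|\le C_k'\|B_n\|_{L^2}\,\mathbb E[w|P|]$.

The Hahn–Banach theorem gives $f$ with $|f|\le C_k'\|B_n\|_{L^2}$ and $\varphi_0=\dots=\varphi_k=0$. Both $\sup|f|$ and $\|F_{11}\|_{L^4}$ are at most $C(k,\bar\kappa,L)\,q^{1/8}+o(1)$. If $q\le q_s(k,c,\bar\kappa,L)$, then $|f|\le1/2$, and Lemma 9 gives $\tau\|F\|\le1/2$ whp. Apply Lemma 7.

(d) Take $t=\infty$ in the definition of $\Delta$. As in Theorem 2(a), $\Delta$ is positive on $\Pi_k\setminus\{0\}$. The argument for (13) and (14) gives $|f|\le1-2\eta$ and $\varphi_0=\dots=\varphi_k=0$.

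Here $\|F_{11}\|_{L^4}\le1+o(1)$. Put $c_k=1/(3C_k)$, with $C_k$ from Lemma 9. For $c\le c_k$, whp $\tau\|F\|\le1/2$. Apply Lemma 7. $\square$

**Proof of Proposition 5.** Choose a constant $k$ with $\rho(R-\theta_1)^k>(R-\theta_2)^k$, and put $H_{ij}=(R-X_{0,ij})^k$. This matrix is bounded and nonnegative. Its rank is $n^{o(1)}$, so $\|H\|_*\le n^{1+o(1)}\ll\tau n^2$.

Its sum over the attacked positions is at least $\rho(R-\theta_1)^kn^2$. Its sum over the others is at most $(R-\theta_2)^kn^2$. Since $Y_0\ge0$, Lemma 4 applies; the proofs of Lemmas 3 and 4 use no randomness. $\square$

## D The Threshold Constants

This appendix proves Proposition 4.

**The value of $q_1$.** Put $\theta=\sqrt{2\ln2}$ and $q^*=\gamma\{|x|>\theta\}$. This set carries the fraction $e^{-\theta^2/2}=1/2$ of $\int|x|\,d\gamma$, so $q_1\le q^*$. No set of smaller measure works for $P=x$, and constant polynomials need measure $1/2$. It remains to treat $P=x+a$ with $a\ne0$.

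Let $\xi=|x+a|$ and $\xi'=\sigma|x|$, where $\sigma$ is chosen so that the means agree. The ratio of their densities at $s>0$ is proportional to
$$\cosh(as)\exp\big(-(1-\sigma^{-2})s^2/2\big).$$
Its logarithm is strictly concave in $s^2$. Hence the first density exceeds the second exactly on an interval $(s_1,s_2)$. We have $0<s_1<s_2<\infty$, because a single crossing would make the means different.

A convex function lies below its chord through $s_1,s_2$ inside this interval and above it outside. The chord has the same expectation under both laws. So $\mathbb Eg(\xi)\le\mathbb Eg(\xi')$ for convex $g$. For every set $A$ it follows that
$$\int_A\xi\,d\gamma\le\sigma\theta\,\gamma(A)+\mathbb E(\xi'-\sigma\theta)_+=\sigma\theta\big(\gamma(A)-q^*\big)+\tfrac12\mathbb E\xi .$$
Thus $q_1=q^*$.

**Upper bound on $q_k$.** Let $h_j=\mathrm{He}_j/\sqrt{j!}$, so that $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$. Put
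$$m=\lfloor k/2\rfloor,\qquad d=\lfloor\sqrt m\rfloor,\qquad h=\sum_{j=m-d+1}^mh_j.$$
The Hermite expansion of $(x-2\sqrt m)h$ has four boundary coefficients of size $O(\sqrt m)$, and at most $d$ others of size $O(1)$. Since $\int h^2d\gamma=d$,
$$\int(x-2\sqrt m)^2h^2\,d\gamma\le C\sqrt m\int h^2\,d\gamma .$$

By Chebyshev's inequality, the nonnegative polynomial $P(x)=h(-x)^2\in\Pi_k$ has a fraction $1-O(m^{-1/6})$ of its mass in $\{x\le-2\sqrt m+m^{1/3}\}$. This set has Gaussian measure at most $e^{-(1-o(1))k}$.

**Lower bound on $q_k$.** Let $P\in\Pi_k$ be nonzero. Normalize $g=Pe^{-x^2/2}$ so that $\int|g|\,dx=1$. The function $g$ lies in the span of the Hermite functions $\chi_0,\dots,\chi_k$, which are orthonormal in $L^2(dx)$.

Put $K(x)=\sum_{j\le k}\chi_j(x)^2$. Mehler's formula gives, for every $s>0$,
$$K(x)\le e^{sk}\sum_{j\ge0}e^{-sj}\chi_j(x)^2=\frac{\exp\big(sk-x^2\tanh(s/2)\big)}{\sqrt{\pi(1-e^{-2s})}} .$$
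The choice $s=1/k$ shows that $K\le Ck$. We also have $|g|\le\sqrt K\,\|g\|_{L^2(dx)}$ and $\|g\|_{L^2(dx)}^2\le\sup|g|$. Together these give
$$|g(x)|\le C\sqrt{kK(x)}\le Ck .$$

Fix $\varepsilon>0$, and choose a constant $s>0$ with $2(1+\varepsilon)\tanh(s/2)>s$. For $x^2\ge2(1+\varepsilon)k$ we then have $K(x)\le C_\varepsilon e^{-x^2/C_\varepsilon}$. For large $k$, this region contributes at most $1/4$ to $\int|g|$.

A set $A$ that carries half of the mass must therefore meet $\{x^2\le2(1+\varepsilon)k\}$ in Lebesgue measure at least $1/(4Ck)$. Hence $\gamma(A)\ge e^{-(1+\varepsilon)k}/(C'k)$. Since $\varepsilon$ is arbitrary, the proof is complete. $\square$
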